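\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A short feasibility proof for the Dikin--Langevin diffusion on polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chok and Petzinna that the Dikin--Langevin diffusion on a compact polyhedron almost surely never reaches the boundary. The proof uses one explicit function of the slacks, the Bregman divergence of the logarithmic barrier. Its preconditioned gradient is the displacement from the starting point, so its drift can be read off exactly and is bounded. No matrix inequality is needed, and no derivative of the inverse Hessian is computed. The function corresponds under Legendre duality to one used by Klartag for Hessian manifolds; working on the polyhedron itself removes the duality and the Monge--Amp\`ere calculation from that route. The proof also yields an exit estimate that does not depend on the number of constraints.
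\end{abstract}

\section{Introduction}
Sampling and optimization under linear constraints often rely on the interior-point geometry of the feasible set \cite{Alvarez2004, Kannan2009}. We work on a compact polyhedron with nonempty interior,
\begin{equation*}
    U\ =\ \{x\in\mathbb{R}^d\ :\ s_i(x)\geq 0,\ i=1,\ldots,K\},\qquad\text{where}\qquad s_i(x)\ =\ b_i-a_i^\top x,
\end{equation*}
with $a_i\in\mathbb{R}^d\setminus\{0\}$ and $b_i\in\mathbb{R}$. Its interior $U^\circ$ is the set where all the slacks $s_i$ are positive. The objective $f$ is $C^2$ on a neighborhood of $U$ and need not be convex.

To sample from the density proportional to $e^{-f}$ on $U$, Chok and Petzinna \cite{Chok2025} precondition Langevin dynamics by the inverse Hessian of the logarithmic barrier. Their main theorem says that the resulting process, started in $U^\circ$, stays there forever with probability one. It therefore needs no boundary condition.

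This paper first recalls the diffusion and the existing routes to that theorem. We next state the theorem, under the same hypotheses and with an explicit exit estimate, and explain how it reduces to a single gradient computation. We then apply the same computation to the unit ball and to the annealed and regularized dynamics. The complete proof is in Appendix~\ref{sec:proof}. From stochastic analysis it uses only local existence of solutions, It\^o's formula, and the fact that a stochastic integral with bounded integrand has mean zero.

\section{Background}
\subsection{Dikin--Langevin Dynamics}
The logarithmic barrier, its Hessian and the preconditioner are defined on $U^\circ$ by
\begin{equation*}
    J(x)\ =\ -\sum_{i=1}^K\log s_i(x),\qquad H(x)\ =\ \nabla^2J(x)\ =\ \sum_{i=1}^K\frac{a_ia_i^\top}{s_i(x)^2},\qquad C(x)\ =\ H(x)^{-1}.
\end{equation*}
The inverse exists because $U$ contains no line, so the $a_i$ span $\mathbb{R}^d$. The \emph{Dikin--Langevin SDE} of \cite{Chok2025} is
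\begin{equation}\label{eq:sde}
    dX_t\ =\ -C(X_t)\nabla f(X_t)\,dt\ +\ \nabla\!\cdot C(X_t)\,dt\ +\ \sqrt{2C(X_t)}\,dW_t,
\end{equation}
where $(\nabla\!\cdot C)_j=\sum_k\partial_kC_{jk}$ and $W$ is a standard $d$-dimensional Brownian motion.

For an SDE with locally Lipschitz coefficients on an open set, each starting point determines a unique continuous strong solution on a maximal interval $[0,T)$. On the event $\{T<\infty\}$, this solution leaves every compact subset of the open set before time $T$. This is the usual localization of It\^o's existence and uniqueness theorem \cite[Section 5.2]{Karatzas1991}. It applies to \eqref{eq:sde} on $U^\circ$, and because $U$ is compact, $T$ is the boundary hitting time of \cite{Chok2025}.

\subsection{Feasibility Arguments}\label{sec:earlier}
\textit{Slack estimates} are the method of \cite[Appendix A]{Chok2025}. That proof first establishes the bounds $C\preccurlyeq MI$ and $|a_i^\top Ca_j|\leq s_is_j$. It combines them with an explicit formula for $\nabla\!\cdot C$, which comes from differentiating the inverse Hessian, to show that the drift and noise of $s_i(X_t)$ are $O(s_i(X_t))$. Each slack is then written as the exponential of an It\^o process with bounded coefficients. Most of the work goes into estimating the three coefficients of \eqref{eq:sde} separately.

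\textit{Lyapunov functions} give the classical test for non-explosion, due to Khasminskii \cite[Chapter 3]{Khasminskii2012}. It suffices to find a nonnegative function that diverges at the boundary and whose drift is bounded above. The difficulty lies in the choice of function. The barrier $J$ is the obvious candidate, but its drift contains $(\nabla\!\cdot C)^\top\nabla J$, which leads back to the estimates above.

\textit{Bregman divergences} \cite{Bregman1967} are the standard Lyapunov functions for the noiseless flow $\dot x=-C\nabla f$. Alvarez, Bolte and Brahic \cite{Alvarez2004} explain why: in a Hessian metric the field $x\mapsto x-x_0$ is a gradient, and its potential is the Bregman divergence between $x_0$ and $x$.

\textit{Legendre duality} identifies \eqref{eq:sde} with a mirror Langevin diffusion \cite{Chewi2020, Zhang2020} in the variable $y=\nabla J(x)$. The work closest to this paper is in that setting. Klartag \cite[Proposition 4.1]{Klartag2014} considers a smooth convex function $\psi$ on $\mathbb{R}^d$, tending to infinity at infinity, whose gradient transports a smooth positive density $e^{-F}$ to a smooth density $e^{-f}$. He proves that the weighted manifold $(\mathbb{R}^d,\nabla^2\psi,e^{-F}dy)$ is stochastically complete when $x^\top\nabla f(x)$ is bounded below. His proof differentiates the Monge--Amp\`ere equation $e^{-f(\nabla\psi)}\det\nabla^2\psi=e^{-F}$ to eliminate the third derivatives of $\psi$ from the generator, and then takes $\psi$ as a Lyapunov function (Lemmas 4.3 and 4.4 there). Recent work on mirror Langevin diffusions cites this criterion for global existence \cite{Capdeville2026}.

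For smooth $f$, Klartag's result gives a second route to the theorem of \cite{Chok2025}. One places the origin in $U^\circ$ and shows that $\nabla J$ is a diffeomorphism onto $\mathbb{R}^d$. One then checks that the Legendre transform $\psi=J^*$ is smooth and coercive, and identifies $\nabla J(X_t)$ with the diffusion on his manifold.

Our Lyapunov function is Klartag's, written in the original variable, where it becomes the Bregman divergence of \cite{Alvarez2004}. The stopping argument is Khasminskii's. What this paper adds is a direct verification on the polyhedron, which needs neither the estimates of the first route nor the change of variables and Monge--Amp\`ere equation of the second.

\section{Proposed Method}
Given a starting point $x_0\in U^\circ$, we compare each slack with its initial value through
\begin{equation}\label{eq:V}
    V(x)\ =\ \sum_{i=1}^K\varphi\!\left(\frac{s_i(x)}{s_i(x_0)}\right),\qquad\text{where}\qquad \varphi(u)\ =\ \frac1u+\log u-1.
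\end{equation}
For $0<\delta<1$, let
\begin{equation*}
    \tau_\delta\ =\ \inf\{t\in[0,T)\ :\ s_i(X_t)\leq\delta\,s_i(x_0)\text{ for some }i\},\qquad \inf\emptyset=\infty.
\end{equation*}
The first assertion below is Theorem 1 of \cite{Chok2025}. The second is the estimate through which we prove it.

\begin{theorem}\label{theorem:feasible}
    For every starting point $X_0=x_0\in U^\circ$, the solution of \eqref{eq:sde} has $T=\infty$ almost surely; that is,
    \begin{equation*}
        \mathbb{P}\left(X_t\in U^\circ\text{ for all }t\geq0\right)\ =\ 1.
    \end{equation*}
    Moreover, for all $t\geq 0$ and $0<\delta<1$,
    \begin{equation}\label{eq:exit}
        \mathbb{P}(\tau_\delta\leq t)\ \leq\ \frac{c\,t}{\varphi(\delta)},\qquad\text{where}\qquad c\ =\ d+\max_{x\in U}\,(x_0-x)^\top\nabla f(x).
    \end{equation}
\end{theorem}

Appendix~\ref{sec:proof} contains the proof. The idea is that the term $\nabla\!\cdot C$ and the It\^o correction together form a divergence, so the drift of $V(X_t)$ depends on $C$ only through the vector field $C\nabla V$. For the function \eqref{eq:V}, this field is $x-x_0$, whose divergence is $d$. The mean of $V$ thus grows at most linearly in time, whereas reaching the boundary would make $V$ infinite.

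\begin{remark}
    The feasibility statement extends to a random $X_0\in U^\circ$, independent of $W$, by conditioning on $X_0$.
\end{remark}

\begin{remark}
    Since $c\leq d+\operatorname{diam}(U)\max_U\|\nabla f\|$, the estimate \eqref{eq:exit} controls all the slacks at once with no dependence on $K$. For the uniform target, $c=d$ for every polyhedron and every starting point. We do not claim that the dependence on $\delta$ is sharp.
\end{remark}

\begin{remark}
    Expanding \eqref{eq:V} gives $V(x)=J(x_0)-J(x)-\nabla J(x)^\top(x_0-x)$, the Bregman divergence of $J$. When $x_0=0$, this equals $J^*(\nabla J(x))+J(0)$, which is the correspondence with \cite{Klartag2014} described in Section~\ref{sec:earlier}. The proof uses neither identity.
\end{remark}

\section{Applications}
The algorithms and experiments of \cite{Chok2025} involve variants of \eqref{eq:sde} that the theorem there does not cover. In continuous time, the argument of Appendix~\ref{sec:proof} handles each with a small change to $V$.

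\subsection{Unit Ball Constraint}
Let $U$ be the closed unit ball, with $s(x)=1-\|x\|^2$, barrier $J=-\log s$ and $C=(\nabla^2J)^{-1}$. Take
\begin{equation*}
    V(x)\ =\ x^\top\nabla J(x)-J(x)\ =\ \frac{2}{s(x)}+\log s(x)-2\ \geq\ \varphi(s(x)).
\end{equation*}
The first expression gives $\nabla V=(\nabla^2J)x$, so $C\nabla V=x$. By \eqref{eq:generator}, the drift of $V$ is $d-x^\top\nabla f(x)$, which is at most $c'=d+\max_U\|\nabla f\|$. Stopping when $s(X_t)$ first falls to a level $\delta\in(0,s(x_0))$, as in Part 2 of the proof, yields
\begin{equation*}
    \mathbb{P}(T\leq t)\ \leq\ \frac{V(x_0)+c't}{\varphi(\delta)}.
\end{equation*}
Letting $\delta\downarrow0$ shows that $T=\infty$ almost surely.

\subsection{Annealed and Regularized Dynamics}
Return to the polyhedron. Let $C_\varepsilon=(H+\varepsilon I)^{-1}$ with $\varepsilon\geq0$, and let $\theta_t\in[0,\bar\theta]$ be a bounded, deterministic, measurable temperature schedule. Consider
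\begin{equation*}
    dX_t\ =\ -C_\varepsilon(X_t)\nabla f(X_t)\,dt\ +\ \theta_t\,\nabla\!\cdot C_\varepsilon(X_t)\,dt\ +\ \sqrt{2\theta_t\,C_\varepsilon(X_t)}\,dW_t.
\end{equation*}
With $V$ as in \eqref{eq:V}, put $V_\varepsilon(x)=V(x)+\frac{\varepsilon}{2}\|x-x_0\|^2$. Then \eqref{eq:gradient} gives $C_\varepsilon\nabla V_\varepsilon=x-x_0$, so the drift of $V_\varepsilon$ is $\theta_t d-(x-x_0)^\top\nabla f(x)$. Since $V_\varepsilon\geq V$ and $V_\varepsilon(x_0)=0$, Part 2 of the proof applies to $V_\varepsilon$. Hence Theorem~\ref{theorem:feasible} holds for this process, with $\bar\theta d$ in place of $d$ in the constant $c$.

\section{Conclusion}
We derived the feasibility of the Dikin--Langevin diffusion from the identity $C\nabla V=x-x_0$ and one stopping time. The preconditioner cancels before anything has to be estimated, and the only quantity left to bound is the continuous function $(x_0-x)^\top\nabla f(x)$ on the compact set $U$.

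The argument concerns continuous time only. A Gaussian Euler--Maruyama step leaves $U$ with positive probability, so the discrete algorithms of \cite{Chok2025} still need their rejection step. A natural question is whether the same function $V$ gives bounds independent of $K$ for those chains.

\appendix
\section{Proof of Theorem~\ref{theorem:feasible}}\label{sec:proof}
\begin{proof}
    Since $\varphi'(u)=(u-1)/u^2$, the function $\varphi$ has its strict minimum $\varphi(1)=0$ at $u=1$. Thus $V\geq0$ on $U^\circ$ and $V(x_0)=0$.

    \textbf{Part 1}: We compute the drift of $V$. For $t<T$, It\^o's formula gives
    \begin{equation*}
        dV(X_t)\ =\ \mathcal{L}V(X_t)\,dt+\nabla V(X_t)^\top\sqrt{2C(X_t)}\,dW_t,
    \end{equation*}
    where, by the product rule and the symmetry of $C$,
    \begin{equation}\label{eq:generator}
        \mathcal{L}V\ =\ \operatorname{tr}(C\nabla^2V)+(\nabla\!\cdot C)^\top\nabla V-\nabla f^\top C\nabla V\ =\ \nabla\!\cdot(C\nabla V)-\nabla f^\top C\nabla V.
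    \end{equation}
    Differentiating \eqref{eq:V} and using $s_i(x_0)-s_i(x)=a_i^\top(x-x_0)$, we find
    \begin{equation}\label{eq:gradient}
        \nabla V(x)\ =\ \sum_{i=1}^K\frac{s_i(x_0)-s_i(x)}{s_i(x)^2}\,a_i\ =\ H(x)(x-x_0).
    \end{equation}
    Hence $C\nabla V=x-x_0$, and \eqref{eq:generator} becomes
    \begin{equation*}
        \mathcal{L}V(x)\ =\ d-(x-x_0)^\top\nabla f(x)\ \leq\ c.
    \end{equation*}

    \textbf{Part 2}: We stop at $\tau_\delta$. Up to that time, the path lies in $\{x: s_i(x)\geq\delta s_i(x_0)\text{ for all }i\}$, a compact subset of $U^\circ$. So $\tau_\delta<T$ whenever $T<\infty$, and the stopped stochastic integral has bounded integrand and mean zero. If $\tau_\delta\leq t$, then one of the nonnegative summands of $V(X_{t\wedge\tau_\delta})$ equals $\varphi(\delta)$. Therefore
    \begin{equation*}
        \varphi(\delta)\,\mathbb{P}(T\leq t)\ \leq\ \varphi(\delta)\,\mathbb{P}(\tau_\delta\leq t)\ \leq\ \mathbb{E}\,V(X_{t\wedge\tau_\delta})\ =\ \mathbb{E}\int_0^{t\wedge\tau_\delta}\mathcal{L}V(X_r)\,dr\ \leq\ c\,t,
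    \end{equation*}
    where the last step uses $c\geq d>0$. This proves \eqref{eq:exit}. As $\delta\downarrow0$ we have $\varphi(\delta)\to\infty$, so $\mathbb{P}(T\leq t)=0$ for every $t$, and $T=\infty$ almost surely.
\end{proof}

\end{document}
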